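\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{1.\Alph{corollary}}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rin}{R_\mathrm{in}}
\newcommand{\Rout}{R_\mathrm{out}}

\title{The Rate Cost of Random Access\\ in DNA Storage under Substitution Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much storage rate is lost when individual files must be retrievable from a DNA pool. The channel draws strands at random and adds symmetric substitution errors. The decoder of a file selects reads by arbitrary, adaptively chosen tests on their noisy content and pays only for the reads it selects. For binary strands, we determine the optimal rate over all codes, as a function of the exponents of the number of files and of the read budget. It is achieved with a single test, by a concatenated code that superimposes the file address on the data. For every alphabet size, we determine the smallest budget exponent that is compatible with the channel capacity. In particular, with $M$ binary strands and error probability $p$, every capacity-achieving code needs at least $M^{4p(1-p)-o(1)}$ selected reads to return a requested bit, whereas $M^{o(1)}$ reads suffice below an explicit, strictly smaller rate.
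\end{abstract}

\section{Introduction}

A DNA archive consists of a large number of short strands that are kept without order. Sequencing returns noisy copies of randomly drawn strands, so some strands are read several times and others never. Since a user rarely wants the whole archive, practical systems give each file an address and use it to select the relevant molecules, either chemically \cite{yazdi,organick} or inside the sequencer \cite{pic}.

The capacity of this channel has been studied without noise in \cite{heckel} and with noise in \cite{lenzupper,lenzach,wm}. The binary case with one draw per strand was recently settled in \cite{liu}. Lenz, Welter and Puchinger \cite{lwp} asked whether concatenated codes achieve the capacity. Their scheme joins $K$ indexed strands to one inner block and comes close, but a gap remains as $K\to\infty$. Wang and Guruswami \cite{geno} closed the gap with a low-complexity code, assuming that the reads of the whole pool have been clustered. Schemes that decode every read on its own need no clustering and have lower rates \cite{weinberger}. Work on the random access coverage depth, e.g., \cite{gruica}, concerns a different setting, with error-free reads and no selection.

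On an ordered memoryless channel, each block of a concatenated code is decoded from its own output symbols. Random access then costs no rate, and short blocks suffice to approach the capacity \cite{mcw}. The scheme of \cite{lwp} can also be decoded block by block when its index is decodable from one read. This raises the question of whether its gap comes from the construction, or whether every code with random access must have one.

In this work, we show that a gap is unavoidable when reads are selected by their noisy content, and for binary strands we compute it exactly. We consider $q$-ary symmetric substitution errors, arbitrary encoders, and decoders with unlimited adaptivity and computation. For $q=2$, Theorem~\ref{thm:main} gives the optimal rate in terms of the exponents of the number of files and of the number of selected reads. For $q>2$ it gives two bounds, which we do not show to coincide, but which determine exactly when the capacity can be reached. For example, a binary code that achieves capacity and stores $J$ files must select at least a fraction $J^{-(1-2p)^2}$ of the reads to decode one of them, up to subpolynomial factors. On an ordered channel the fraction is $1/J$.

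The code combines the inner blocks of \cite{lwp} with superposition coding \cite{cover}. The main contribution is the converse. We simulate the decoders of all files, each with its exact distribution, from one short description of the pool. The use of a small random set of strands in this simulation is inspired by the bound of Katz and Trevisan on locally decodable codes \cite{kt}. Sampling and isoperimetry are also combined in lower bounds for near neighbor search \cite{ptw}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $[t]^+=\max\{t,0\}$, $\log^+t=[\log t]^+$ and $a*b=a(1-b)+b(1-a)$. Logarithms are binary and $h$ is the binary entropy function. Asymptotic notation refers to $L\to\infty$ with the channel parameters and all auxiliary constants fixed. We ignore the rounding of large numbers. Table~\ref{tab:par} lists the main parameters.

\subsection{Channel Model}\label{ssec:channel}

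We use the model of \cite{heckel,lenzupper,lwp}. The input consists of $M=2^{\beta L}$ strands $\x_i\in\ZZ_q^L$. The output is a multiset of $N=cM$ independent \emph{reads}, where $c>0$. A read is a uniformly chosen strand in which each symbol is independently replaced, with probability $p$, by a uniformly chosen different symbol. We assume $0<p<1-1/q$ and put $H_p=h(p)+p\log(q-1)$.

The tuple of the $d_i$ reads of strand $i$ is its \emph{cluster}. Any fixed number of the $d_i$ converge to independent variables with the Poisson law $p_c(d)=\mathrm{e}^{-c}c^d/d!$. For $\z\in\cZ_d=(\ZZ_q^L)^d$, let $W(\z|\x)$ be the probability that $d$ reads of $\x$ equal $\z$. We use the same notation for sets of tuples. The average of $W(\z|\x)$ over all $\x\in\ZZ_q^L$ is $P(\z)$.

\subsection{Random Access Model}\label{ssec:access}

The data consist of $J$ independent, uniformly distributed files of $b\ge1$ bits each. The encoder is an arbitrary map from the data to $M$ strands, so files may be mixed in any way. The rate is $R=Jb/(ML)$.

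Every read carries an independent, uniform \emph{tag} from $\ZZ_q^L$, which can be thought of as its time of arrival. A \emph{cell} is a pair of a sequence and a tag. A \emph{probe} is an arbitrary set of cells, and it returns the tagged reads that lie in this set. Tags allow a decoder to take only a sample of the matching reads, or to change its selection rule over time.

The decoder of file $j$ makes any number of probes, each of which may depend on earlier answers and on random coins. It then outputs an estimate of the file. It fails if more than $S$ reads are returned in total. The error probability includes such failures and is averaged over $j$ and the data.

For $0\le\sigma\le\alpha\le\beta$, let $C(\alpha,\sigma)$ be the supremum of the limiting rates of code sequences with vanishing error probability and
\begin{equation}\label{eq:scaling}
J=2^{\alpha L+o(L)},\qquad S\le N2^{-\sigma L+o(L)}.
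\end{equation}
The value $\sigma=0$ allows all reads to be used. The value $\sigma=\alpha$ restricts each file to about its own share of the reads.

\begin{remark}
Probes act on noisy sequences. This describes errors that are present in the molecules, as well as selection by the sequencer or in software. It does not describe selection by error-free primers. We count selected reads and make no claim about lower bounds on running time.
\end{remark}

\begin{table}[t]
\centering
\caption{Main parameters}\label{tab:par}
\begin{tabular}{cll}\toprule
Param. & Meaning & Relation\\\midrule
$\beta$ & Exponent of the number of strands & $M=2^{\beta L}$\\
$c$ & Reads per strand & $N=cM$\\
$\alpha$ & Exponent of the number of files & $J=2^{\alpha L+o(L)}$\\
$\sigma$ & Selectivity of the decoder & $S\le N2^{-\sigma L+o(L)}$\\
$K$ & Strands per inner block & constant\\
$D$ & Largest cluster size considered & constant\\\bottomrule
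\end{tabular}
\end{table}

\subsection{Channel Capacity and Related Quantities}

Let $X$ be uniform on $\ZZ_q$ and let $Y^d=(Y_1,\dots,Y_d)$ be independent noisy copies of $X$. The capacity of this $d$-multi-draw channel is $C_d=I(X;Y^d)$. Throughout the paper we assume $0<\beta<C_1$.

The letter $U$ denotes a finite random variable that is jointly distributed with $X$ and independent of the noise. Define
\begin{equation*}
\cU(\sigma)=\{U: I(U;Y_1)=\sigma\},\qquad
\Delta_d(\sigma)=\inf_{U\in\cU(\sigma)}I(U;Y^d).
\end{equation*}
By time sharing, $\Delta_d$ is convex on $[0,C_1]$. Since $\Delta_d(0)=0$, it is nondecreasing, and it is continuous on $(0,C_1)$. The quantity $I(X;Y^d|U)=C_d-I(U;Y^d)$ is nondecreasing and concave in $d$, because its increments $H(Y_{d+1}|U,Y^d)-H_p$ are nonnegative and nonincreasing. A constant $U$ gives the same properties for $C_d$. Finally, for $d\ge1$ and $\Delta\ge0$, put
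\begin{equation}\label{eq:rd}
r_d(\Delta)=\min\big\{C_d-\Delta+\alpha-\beta,\;\; C_d-\beta,\;\; d(C_1-\beta)\big\}.
\end{equation}

\subsection{Concatenated Coding Scheme}\label{ssec:scheme}

Fix $U\in\cU(\sigma)$, integers $K$ and $D$, and $\delta>0$. We use $J=\lceil2^{\alpha L}/L\rceil$ files and give each of them $F=M/J$ strands. Note that $F\to\infty$ and $F=2^{(\beta-\alpha)L+o(L)}$. File $j$ receives an address $\uu_j$ with $L$ independent letters distributed as $U$.

A file is first encoded by a Reed--Solomon code of length $F/K$ and rate $\Rout$ over a field of size $2^{KL\Rin}$. Each symbol is then mapped to a block of $K$ strands by an inner code. Every block has its own inner code. All strands of all inner codewords of file $j$ are drawn independently by passing $\uu_j$ through the memoryless channel $P_{X|U}$. There is no index field, and the rate is $\Rout\Rin$.

\subsection{Decoding Procedure}\label{ssec:decoding}

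Let $P(\z|\uu)$ be the law of a tuple of reads of one random strand with address $\uu$. The decoder of file $j$ makes one probe. It selects all reads, whatever their tags, in
\begin{equation*}
A_j=\big\{\y: P(\y|\uu_j)\ge q^{-L}2^{\sigma L-L^{2/3}}\big\}.
\end{equation*}
Put $\rho(0)=0$, $\rho(d)=r_d(I(U;Y^d))$ and $\Lambda(\z)=F\sum_{j'\in[J]}P(\z|\uu_{j'})$. A tuple of reads \emph{fits} a strand $\x$ if each of its nonempty subtuples $\z'$, of length $k$, satisfies
\begin{equation}\label{eq:fit}
W(\z'|\x)\ge2^{L(\rho(k)-\delta)}\Lambda(\z').
\end{equation}
Let $\widehat d(\x)$ be the largest $d\le D$ such that some $d$ of the selected reads fit $\x$, where $d=0$ is allowed. An inner codeword $(\x_1,\dots,\x_K)$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
\sum_{k=1}^K\rho\big(\widehat d(\x_k)\big)\ge K\big(\Rin+(D+1)\delta\big).
\end{equation}
The inner decoder outputs the accepted codeword if there is exactly one, and an arbitrary codeword otherwise. The outer decoder corrects errors up to half the minimum distance. For fixed $K$ and $D$, the number of operations is polynomial in $M$.

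\section{Optimal Rates under Random Access}

We state and discuss the main result in Section~\ref{ssec:main}. Section~\ref{ssec:lemmas} contains six lemmas, which are combined in Section~\ref{ssec:proof}.

\subsection{Main Statement and Discussion}\label{ssec:main}

\begin{theorem}\label{thm:main}
Consider the channel and access model of Sections~\ref{ssec:channel} and~\ref{ssec:access}, with $0<\beta<C_1$ and $0\le\sigma\le\alpha\le\beta$. Then
\begin{equation}\label{eq:main}
\sup_{U\in\cU(\sigma)}\sum_{d\ge1}p_c(d)\,r_d\big(I(U;Y^d)\big)
\;\le\;C(\alpha,\sigma)\;\le\;
\sum_{d\ge1}p_c(d)\,r_d\big(\Delta_d(\sigma)\big).
\end{equation}
The lower bound is achieved by the scheme of Sections~\ref{ssec:scheme} and~\ref{ssec:decoding}. For $q=2$ the two bounds are equal, and
\begin{equation}\label{eq:delta}
\Delta_d(\sigma)=\sum_{i=0}^dB_{d,p}(i)\left[1-h\left(a*\frac{B_{d,p}(i)}{B_{d,p}(i)+B_{d,p}(d-i)}\right)\right],
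\end{equation}
where $B_{d,p}(i)=\binom di p^i(1-p)^{d-i}$ and $a\in[0,\frac12]$ solves $1-h(a*p)=\sigma$.
\end{theorem}

The formula can be read as follows. To be selected, a single read must carry $\sigma L$ bits of information about the address. Then $d$ reads of the same strand spend at least $\Delta_d(\sigma)L$ bits of their capacity on it. Naming a file takes only $\alpha L$ bits, and any excess is lost. There is no excess for $d=1$, so the loss is caused by repeated draws.

\begin{remark}
For $\sigma=0$ both bounds equal
\begin{equation*}
C=\sum_{d\ge1}p_c(d)\min\{C_d-\beta,\;d(C_1-\beta)\}.
\end{equation*}
This is the ordinary capacity, since our scheme has $J=1$ for $\alpha=0$. If $\beta\le2C_1-C_2$, which for $q=2$ means $\beta\le1-h(2p(1-p))$, concavity makes the second term inactive. Then $C$ is the expression $\sum_dp_c(d)C_d-\beta(1-\mathrm{e}^{-c})$ of \cite{lenzupper,lenzach}. For larger $\beta$ it is smaller than that expression, which \cite[Thm.~5]{wm} states as a lower bound without such a restriction. That some restriction is needed also follows from \cite{liu} for $q=2$: applying their bound separately to the first, second, \dots\ reads of the strands gives $C\le c(C_1-\beta)$.
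\end{remark}

The theorem determines, for every alphabet, when random access costs no rate. Let
\begin{equation*}
\sigma^*(\alpha)=\max\{I(U;Y_1): I(U;X)\le\alpha\}
\end{equation*}
be the information bottleneck function \cite{ww,tishby}. The maximum is attained, $\sigma^*$ is concave, and for $q=2$ we have $\sigma^*(\alpha)=1-h(p*h^{-1}(1-\alpha))$, see \cite{ww,wz}.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main} and for every $q\ge2$, we have $C(\alpha,\sigma)=C$ if and only if $\sigma\le\sigma^*(\alpha)$.
\end{corollary}

\begin{proof}
Let $\sigma\le\sigma^*(\alpha)$. Erasing a maximizer with a suitable probability gives $U\in\cU(\sigma)$ with $I(U;Y^d)\le I(U;X)\le\alpha$ for all $d$. The lower bound in \eqref{eq:main} is then $C$.

Let $\sigma>\sigma^*(\alpha)$, so that $\alpha>0$. By continuity of $\sigma^*$, there is $\delta>0$ such that every $U\in\cU(\sigma)$ has $I(U;X)\ge\alpha+\delta$. We have $I(U;Y^d)\ge I(U;X)-H(X|Y^d)$, and $H(X|Y^d)\to0$ as $d\to\infty$. For large $d$, therefore, $\Delta_d(\sigma)>\alpha$ and also $C_d-\beta<d(C_1-\beta)$. These terms of the upper bound are strictly smaller than the corresponding terms of $C$, and no term is larger.
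\end{proof}

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:main}, let $\alpha>0$. Put $\eta=(1-2p)^2$ if $q=2$ and $\eta=1-\frac{qp}{q-1}$ if $q>2$. Then $C(\alpha,\alpha)<C$. Every code sequence with $J=2^{\alpha L+o(L)}$, vanishing error probability and rate tending to $C$ has
\begin{equation*}
S\ge NJ^{-\eta}M^{-o(1)}.
\end{equation*}
In particular, if $q=2$ and the files are single bits, then $S\ge M^{4p(1-p)-o(1)}$.
\end{corollary}

\begin{proof}
We first show $\sigma^*(\alpha)\le\eta\alpha$. The channel replaces its input by a uniform symbol with probability $\frac{qp}{q-1}$, which gives the bound for $q>2$. For $q=2$, the function $1-h(\frac{1-t}2)$ is a power series in $t^2$ with nonnegative coefficients and no constant term, and the operation $*\,p$ multiplies $t$ by $1-2p$.

Corollary~\ref{cor:threshold} now gives $C(\alpha,\sigma)<C$ for $\eta\alpha<\sigma\le\alpha$. Hence no subsequence of the codes has $S\le N2^{-\sigma L}$ for such a $\sigma$. Single bits correspond to $J=RML$, that is, to $\alpha=\beta$.
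\end{proof}

Thus, if $J$ processors decode a capacity-achieving archive independently, one file each, their read budgets add up to at least $NJ^{1-\eta}M^{-o(1)}$. At any rate below $C(\alpha,\alpha)$, a total of $NM^{o(1)}$ suffices.

\subsection{Lemmas}\label{ssec:lemmas}

The first lemma analyzes the inner code. Call a block \emph{weak} if the draw counts of its strands satisfy
$$\sum_{i}\rho(\min\{d_i,D\})<K(\Rin+(D+1)\delta).$$

\begin{lemma}\label{lem:inner}
In the scheme of Sections~\ref{ssec:scheme} and~\ref{ssec:decoding}, the probability over the code and the channel that a given block is not weak and is decoded incorrectly is $o(1)$, uniformly in the block and the data.
\end{lemma}

\begin{proof}
On the positive integers, $\rho$ is a minimum of nondecreasing concave functions. Since $\sigma\le\alpha$, we have $\rho(1)=C_1-\beta>0$ and hence $\rho(2)\le2\rho(1)$. So $\rho$ is nondecreasing and concave on $\{0,1,\dots\}$. As $\rho(0)=0$, it is subadditive.

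\emph{The stored codeword.} Let $\x$ be a stored strand of file $j$ and let $\z'$ consist of $k\le D$ of its reads. Each of these lies in $A_j$ with probability $1-o(1)$, by Chebyshev's inequality. By the law of large numbers,
\begin{equation*}
\frac1L\log\frac{W(\z'|\x)}{P(\z'|\uu_j)}\to C_k-I(U;Y^k),\qquad
\frac1L\log\frac{W(\z'|\x)}{P(\z')}\to C_k
\end{equation*}
in probability. The other addresses are independent of $\z'$, so their contribution to $\Lambda(\z')$ has conditional mean at most $MP(\z')$. By Markov's inequality, $\Lambda(\z')\le FP(\z'|\uu_j)+LMP(\z')$ with probability $1-o(1)$. The first two terms of \eqref{eq:rd} now give \eqref{eq:fit}. Thus $\widehat d(\x_i)\ge\min\{d_i,D\}$ for all strands of the block with probability $1-o(1)$. In that event the stored codeword is accepted unless the block is weak.

\emph{The other codewords.} Condition on the addresses. The stored strands are then independent. Classify the ordered $d$-tuples of different reads by the partition $\{s_1,\dots,s_m\}$ of $[d]$ into sets with a common origin. The expected number of such tuples with value $\z$ is at most
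\begin{equation*}
c^d\sum_{\{s_1,\dots,s_m\}}\prod_{k=1}^m\Lambda(\z_{s_k}).
\end{equation*}
If $\z$ fits a fixed $\x$ and $d\le D$, then \eqref{eq:fit} and subadditivity bound each product by $W(\z|\x)2^{-L(\rho(d)-D\delta)}$. Summing over $\z$ gives
\begin{equation*}
\Pr\big(\widehat d(\x)=d\big)=O\big(2^{-L(\rho(d)-D\delta)}\big).
\end{equation*}
Let $\pi_d$ be the probability, given the addresses and the reads, that a fresh strand $\x$ with address $\uu_j$ has $\widehat d(\x)=d$. By Markov's inequality, with probability $1-o(1)$ we have $\pi_d\le L2^{-L(\rho(d)-D\delta)}$ for all $0\le d\le D$. The strands of a codeword that was not stored are independent fresh strands. By \eqref{eq:accept}, it is then accepted with probability at most $((D+1)L)^K2^{-KL(\Rin+\delta)}$. A union bound over the $2^{KL\Rin}$ codewords completes the proof.
\end{proof}

The two sides of \eqref{eq:main} differ only in whether $U$ may depend on $d$. For binary strands, one choice is optimal for all $d$.

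\begin{lemma}\label{lem:binary}
Let $q=2$ and let $a$ be as in Theorem~\ref{thm:main}. The variable $U=X+\mathsf{Ber}(a)$ attains $\Delta_d(\sigma)$ for every $d$, and \eqref{eq:delta} holds.
\end{lemma}

\begin{proof}
We use Mrs.\ Gerber's lemma \cite{wz}: if $X'$ is binary and $H(X'|U)=h(s)$ with $s\le\frac12$, then adding independent $\mathsf{Ber}(t)$ noise to $X'$ gives conditional entropy at least $h(s*t)$.

The sums $Y_1+Y_2,\dots,Y_1+Y_d$ are independent of $(U,X)$ and determine the error pattern up to complementation. If the two candidate patterns have weights $i$ and $d-i$, the remaining observation is equivalent to $X'=X+\mathsf{Ber}(p_i)$, where
\begin{equation*}
p_i=\frac{\min\{B_{d,p}(i),B_{d,p}(d-i)\}}{B_{d,p}(i)+B_{d,p}(d-i)}.
\end{equation*}
Hence $I(U;Y^d)=\sum_iB_{d,p}(i)\,I(U;X+\mathsf{Ber}(p_i))$. The term $i=d/2$ vanishes. In all other terms $p_i\le p$, so $p=p_i*t$ for some $t<\frac12$. Let $U\in\cU(\sigma)$ and write $H(X'|U)=h(s)$. Then
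$$h(s*t)\le H(Y_1|U)=h(a*p_i*t),$$
and therefore $s\le a*p_i$. This gives $I(U;X')\ge1-h(a*p_i)$, with equality for $U=X+\mathsf{Ber}(a)$. Since $h(a*p_i)=h(a*(1-p_i))$, we obtain \eqref{eq:delta}.
\end{proof}

We turn to the converse. The next lemma limits the number of distinguishable strands that a small set of sequences can catch reliably. It is a version of the image size bound of Ahlswede, G\'acs and K\"orner \cite{agk}.

\begin{lemma}\label{lem:packing}
Fix $d\ge1$, $\epsilon>0$ and $0<\sigma<C_1$. Let $E\subseteq\ZZ_q^L$ have size at most $q^L2^{-\sigma L+o(L)}$. Let $\x_1,\dots,\x_n$ be strands and $Q_1,\dots,Q_n\subseteq\cZ_d$ disjoint sets such that $W(E|\x_k)\ge\epsilon$ and $W(Q_k|\x_k)\ge\epsilon/2$ for all $k$. Then
$$\log n\le L(C_d-\Delta_d(\sigma))+o(L),$$
uniformly in the choice of the sets and strands.
\end{lemma}

\begin{proof}
The blowing-up lemma \cite{agk,marton} states that if a set has probability at least a fixed constant under a product measure on $L$ coordinates, then its Hamming neighborhood of radius $L^{2/3}$ has probability $1-o(1)$, uniformly in the set and the measure. Apply it to $E$ and to the $Q_k$, viewing elements of $\cZ_d$ as words of length $L$ over $\ZZ_q^d$. Balls of this radius have $2^{o(L)}$ points. Thus $E$ grows by a factor $2^{o(L)}$, and each tuple lies in at most $2^{o(L)}$ of the enlarged sets $Q_k$.

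Let $k$ be uniform on $[n]$, let $\z$ consist of $d$ reads of $\x_k$, and let $\y$ be the first of them. It follows that $H(\y)\le L(\log q-\sigma)+o(L)$ and $H(k|\z)=o(L)$. Write $z_l$ for the $l$-th letter of $\z$. Since $\y_{<l}$ is a function of $\z_{<l}$,
\begin{equation*}
\log n\le H(\z)-dLH_p+o(L)\le\sum_{l=1}^L\big(H(z_l|\y_{<l})-dH_p\big)+o(L).
\end{equation*}
Choose $l\in[L]$ and $s\in\ZZ_q$ uniformly and independently. Put $X=x_{k,l}+s$, $Y^d=z_l+(s,\dots,s)$ and $U=(l,s,\y_{<l})$. Then $X$ is uniform and the noise in $Y^d$ is independent of $(U,X)$. Moreover, $I(U;Y_1)=\log q-H(\y)/L\ge\sigma-o(1)$, and the last sum equals $L(C_d-I(U;Y^d))$. Monotonicity and continuity of $\Delta_d$ give the claim.
\end{proof}

The following lemma bounds what can be learned from a limited number of entries of the histogram of clusters. For binary strands, single reads and the full histogram, the bound is due to Liu and Raviv \cite{liu}. They also approximate the read distribution by a member of a small family.

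Let $\Theta$ be a discrete random variable that determines the stored strands and a fixed number of sets $\cI_s\subseteq[M]$. \emph{Batch} $s$ contains, for every $i\in\cI_s$, one tuple of $k_s$ reads of $\x_i$, where $k_s$ is fixed. Given $\Theta$, all tuples of all batches are independent, with laws $W(\cdot|\x_i)$. Let $n_s(\z)$ count the tuples of batch $s$ that equal $\z$.

\begin{lemma}\label{lem:hist}
An observer receives advice $V$, a discrete random variable that may depend on $\Theta$ and on all tuples. It then asks for values $n_s(\z)$, choosing each question as a function of $V$ and the earlier answers. Suppose that it asks at most $\Gamma_s=2^{L(\gamma_s+k_sH_p)+o(L)}$ questions about batch $s$, where $\gamma_s\ge\beta$ is fixed. If $T$ is the list of answers, then, uniformly in the observer,
\begin{equation*}
I(\Theta;V,T)\le H(V)+L\sum_s\Exp|\cI_s|\,(\gamma_s-\beta)+o(ML).
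\end{equation*}
\end{lemma}

\begin{proof}
We may assume that no question is repeated. Let $\cB\subseteq[M]$ contain each index with probability $1/L$, independently of everything else. Let $V'$ consist of $V$ and, for every $s$, the list of the strands $\x_i$ with $i\in\cI_s\cap\cB$. Then $H(V')\le H(V)+O(M)$. Define
\begin{equation*}
\lambda_s(\z)=\sum_{i\in\cI_s}W(\z|\x_i),\qquad
\nu_s(\z)=\frac M{\Gamma_s}+L\sum_{i\in\cI_s\cap\cB}W(\z|\x_i).
\end{equation*}
The function $\nu_s$ is determined by $V'$. Consider the reference law for $(V',T)$ in which $V'$ has its true marginal and each question is answered by an independent Poisson variable of mean $\nu_s(\z)$. On a history that cannot occur under the true law, the observer stops.

Suppose that each $i\in\cI_s$ produced a Poisson number of tuples with mean one. Then the $n_s(\z)$ would be independent Poisson variables with means $\lambda_s(\z)$. Conditioning on an event of probability at least $\mathrm{e}^{-M}$ recovers the true batch. Any value of $(V',T)$ prescribes certain histogram entries. Its probability given $(\Theta,\cB)$ is thus at most $\mathrm{e}^{O(M)}$ times the product of the Poisson probabilities of these entries with means $\lambda_s(\z)$.

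Mutual information is at most the expected log-likelihood ratio against any reference law. Therefore
\begin{align*}
I(\Theta;V,T)&\le I(\Theta,\cB;V',T)\\
&\le H(V')+O(M)+\Exp\sum_{(s,\z)\text{ asked}}\Big(n_s(\z)\log\frac{\lambda_s(\z)}{\nu_s(\z)}+\nu_s(\z)\log\mathrm{e}\Big)\\
&\overset{(a)}{\le}H(V)+O(M)+\sum_s\Exp\sum_{\z}\lambda_s(\z)\log^+\frac{\lambda_s(\z)}{\nu_s(\z)}.
\end{align*}
In $(a)$ we used that $\nu_s$ sums to at most $M+L|\cB|$ over the questions. We also replaced $\log$ by $\log^+$, extended the sum to all $\z$, and used $\Exp[n_s(\z)|\Theta,\cB]=\lambda_s(\z)$.

Fix $\Theta$ and $s$, and drop the subscript. We always have $\log^+(\lambda/\nu)\le\log\Gamma=O(L)$. Put $g=2^{-kLH_p+L^{2/3}}$, and let $\lambda_0(\z)$ be the sum of those terms of $\lambda(\z)$ that are at most $g$. By Chebyshev's inequality, $\sum_{\z}(\lambda(\z)-\lambda_0(\z))=o(M)$. There are three kinds of $\z$.
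\begin{enumerate}
\item Those with $\lambda>2\lambda_0$ have total $\lambda$-mass $o(M)$ and contribute $o(ML)$.
\item Those with $\lambda\le2L^2g$ satisfy $\log^+(\lambda/\nu)\le\log^+(2L^2g\Gamma/M)\le L(\gamma-\beta)+o(L)$.
\item The others have $\lambda_0\ge\lambda/2>L^2g$. The part of $\nu$ that comes from terms at most $g$ has mean $\lambda_0$ and variance at most $Lg\lambda_0\le\lambda_0^2/L$. Hence $\nu\ge\lambda/4$ except with probability $4/L$, and $\Exp\log^+(\lambda/\nu)=O(1)$.
\end{enumerate}
Since $\sum_{\z}\lambda(\z)=|\cI|$, the lemma follows.
\end{proof}

For the last two lemmas, fix $\sigma>0$, a constant $\epsilon>0$, and a code sequence that satisfies \eqref{eq:scaling}, with $S\ge1$. Fix the coins of each decoder at their best values. Split every probe into single cells and skip cells that were probed before. The decoder of a file then becomes a decision tree. Each inner node $v$ probes one cell and branches on the number of reads in it. The run fails as soon as these numbers add up to more than $S$.

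Let $E_v$ be the set of cells probed before $v$. Let $\widehat E_v\subseteq\ZZ_q^L$ contain the sequences $\y$ for which at least a fraction $\epsilon$ of the cells $(\y,\cdot)$ lies in $E_v$. Put
$$\tau=L^2S/M\le2^{-\sigma L+o(L)}.$$
In the \emph{Poisson channel}, the counts $d_i$ are independent with law $p_c$.

Probes that return nothing are free, so $\widehat E_v$ need not be small. We show that it becomes small once a few nearly empty regions are removed.

\begin{lemma}\label{lem:prune}
One can assign to every codeword a set $\Omega\subseteq\ZZ_q^L$, from a family of $2^{O(M)}$ sets, with the following properties. A read lies outside $\Omega$ with probability $o(1)$. Moreover, prune the trees by turning each node with $|\widehat E_v\cap\Omega|>\tau q^L$ into a failure leaf, and run them on the Poisson channel. Then the error probability increases by at most $o(1)$. Both bounds are uniform in the data and the file.
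\end{lemma}

\begin{proof}
Fix the codeword and let $\mu$ be the law of a tagged read. Put $\zeta=LS/N=o(1)$, and call a node \emph{sparse} if $\mu(E_v)\le\zeta$.

A run can be generated as follows. Lay out the probed cells from left to right in $[0,1]$, as intervals whose lengths are their $\mu$-masses, and answer with the number of random points in the current interval. Taking $N$ independent uniform points gives the original channel. Taking a Poisson process of intensity $N$ gives the Poisson channel. In both cases $[0,\zeta]$ contains more than $S$ points with probability $1-o(1)$. The run then visits only sparse nodes and is determined by the points in $[0,\zeta]$. The laws $\mathsf{Bin}(N,\zeta)$ and $\mathsf{Poi}(N\zeta)$ have total variation distance at most $\zeta$ \cite{bh}. Hence the two runs have distance $o(1)$.

It remains to find $\Omega$ such that no sparse node is pruned. Start with $\Omega=\ZZ_q^L$. As long as some tree has a sparse node with $|\widehat E_v\cap\Omega|>\tau q^L$, remove $\widehat E_v$ from $\Omega$. This takes at most $1/\tau$ steps. A read lies in one removed set with probability at most $\zeta/\epsilon$. It thus lies outside $\Omega$ with probability at most $\zeta/(\epsilon\tau)=1/(c\epsilon L)$.

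A node is determined by its file, its depth and the at most $S$ tagged reads found so far. So there are $2^{O(SL)}$ nodes, and $\Omega$ is described by $O(SL/\tau)=O(M)$ bits.
\end{proof}

A probe also catches reads by accident, from strands that had only a small chance of being caught. Over all $J$ files, such accidents can expose the entire pool, so we cannot simply bound the information in the actual runs. The central lemma moves all accidents to a small set of strands, without changing the distribution of any single run.

Fix a finite set $\cD$ of positive integers, and assume that $\theta=\mathrm{e}^c(3c+1)\epsilon<1$. A cluster is \emph{hidden} if its size is in $\cD$ and all its reads lie in $\Omega$. Declare each strand a \emph{helper} independently with probability $\theta$, and call the other strands \emph{ordinary}.

\begin{lemma}\label{lem:sim}
For large $L$, there are sets $G_{v,d}\subseteq\cZ_d$, for $d\in\cD$ and the inner nodes $v$ of the pruned trees, that are determined by $v$ and $\Omega$, increase along paths, and satisfy
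\begin{equation}\label{eq:G}
|G_{v,d}|\le2^{L(C_d-\Delta_d(\sigma)+dH_p)+o(L)}.
\end{equation}
For each file, one can generate a run of its pruned tree that, given the codeword, has exactly the law of a run on the Poisson channel. Apart from $\Omega$ and independent coins, this uses only
\begin{enumerate}
\item the helper strands,
\item the multiset of tagged reads in those clusters of ordinary strands that are not hidden, and
\item on reaching a node $v$, those hidden clusters of ordinary strands that lie in some $G_{v,d}$, together with their tags.
\end{enumerate}
The same helpers and the same Poisson channel output are used for all files.
\end{lemma}

\begin{proof}
\emph{Construction of the sets.} We use an online form of Feinstein's maximal code construction \cite{feinstein}. Let
$$\cT_d(\x)=\{\z\in\cZ_d:W(\z|\x)\ge2^{-dLH_p-L^{2/3}}\}.$$
This set has at most $2^{dLH_p+L^{2/3}}$ elements, and $W(\cT_d(\x)|\x)\ge1-\epsilon/2$ for large $L$. To obtain $G_{v,d}$, start from the set $G$ of the parent node, or from $G=\emptyset$ at the root. As long as some $\x\in\ZZ_q^L$ satisfies
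\begin{equation*}
W(\widehat E_v\cap\Omega\,|\,\x)\ge\epsilon\qquad\text{and}\qquad W(G|\x)<1-\epsilon,
\end{equation*}
add $\cT_d(\x)$ to $G$ for the lexicographically first such $\x$. The newly added parts along a path are disjoint, and each has probability at least $\epsilon/2$ under its own $\x$. The sets $\widehat E_v\cap\Omega$ increase along the path and have size at most $\tau q^L$. Lemma~\ref{lem:packing} thus bounds the number of additions and gives \eqref{eq:G}.

\emph{Stray touches.} In the rest of the proof, clusters include their tags, which are ignored when testing membership in $G_{v,d}$ or $\Omega$. Let $P_i$ be the law of the cluster of strand $i$. It gives mass $\mathrm{e}^{-c}$ to the empty cluster.

A node $v$ \emph{touches} a possible cluster $\z$ if $\z$ contains the cell probed at $v$ and no cell of $E_v$. Each $\z$ is touched at most once on a path. The touch is \emph{stray} if $\z$ is hidden, of size $d$, and not in $G_{v,d}$. Otherwise it is \emph{regular}. We claim that for every $i$ and every fixed path,
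\begin{equation}\label{eq:stray}
P_i\big(\{\z:\z\text{ has a stray touch on the path}\}\big)\le(3c+1)\epsilon=\mathrm{e}^{-c}\theta.
\end{equation}
Split the inner nodes of the path into an initial part, where $W(\widehat E_v\cap\Omega|\x_i)<\epsilon$, and a final part. Either may be empty. If $w$ is the first node of the final part, then $W(G_{w,d}|\x_i)\ge1-\epsilon$ for all $d\in\cD$. So stray touches in the final part have mass at most $\epsilon$.

Let $v$ be the last node of the initial part. A stray touch in this part requires a read in $\Omega$ that lies in $E_v$ or in the cell of $v$. For one read of $\x_i$, this has probability at most
$$W(\widehat E_v\cap\Omega|\x_i)+\epsilon+q^{-L}\le3\epsilon.$$
Here the second term accounts for sequences outside $\widehat E_v$, and the third for the cell of $v$. The mean number of reads is $c$, which proves \eqref{eq:stray}.

\emph{The simulation.} An actual run can be described by saying that each strand \emph{contributes} its cluster when the cluster is touched. The answer at a node is the number of occurrences of its cell in all clusters contributed up to and including this node. The simulated run computes its answers in the same way, but with the following rules for contributions.

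An ordinary strand contributes its cluster if the cluster receives a regular touch. If the touch is stray, the strand contributes nothing in this run.

A helper $i$ ignores its cluster and holds a fresh uniform number in $[0,1]$. At each node, we append one interval for each $\z$ that the node touches, filling $[0,1]$ from the left. The interval has length $P_i(\z)$ for a regular touch and $P_i(\z)/\theta$ for a stray touch. The helper contributes $\z$ if its number lies in this interval. The empty cluster is never touched, so by \eqref{eq:stray} the total length is at most $(1-\mathrm{e}^{-c})+\mathrm{e}^{-c}=1$.

The three listed items suffice to carry this out. In particular, a cluster of an ordinary strand that is not hidden is always contributed when touched, so its reads can be counted without knowing how they are grouped.

\emph{Exactness.} Fix the codeword. A \emph{record} consists of a path from the root to a leaf and, for each strand, either the cluster it contributes or the statement that it contributes none. We require these contributions to produce the answers on the path. By induction along the path, a record occurs if and only if every strand, when presented with this fixed path, behaves as recorded. These events are independent over the strands, in the actual run and in the simulated run.

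In the actual run, strand $i$ contributes a touched $\z$ with probability $P_i(\z)$. In the simulated run, averaging over whether $i$ is a helper, this probability is
\begin{equation*}
(1-\theta)P_i(\z)+\theta P_i(\z)\quad\text{for a regular touch},\qquad
\theta\cdot\frac{P_i(\z)}{\theta}\quad\text{for a stray touch}.
\end{equation*}
Both equal $P_i(\z)$. The probabilities of contributing nothing agree as well, by taking complements. Hence every record has the same probability in both runs.
\end{proof}

\subsection{Proof of Main Statement}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:binary}, it suffices to prove \eqref{eq:main}.

\emph{Lower bound.} Fix $U\in\cU(\sigma)$ and a small $\epsilon>0$. Choose first $D$ and then $\delta$ such that
\begin{equation*}
\Rin=\sum_{d\ge1}p_c(d)\rho(\min\{d,D\})-(D+2)\delta
\end{equation*}
is positive and within $\epsilon$ of $\sum_dp_c(d)\rho(d)$. By the law of large numbers, we can choose $K$ so large that $K$ independent Poisson counts give a weak block with probability less than $\epsilon$. We also require $K\Rin\ge\beta$, so that the outer code exists, and we put $\Rout=1-4\epsilon$.

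The draw counts of two different blocks are asymptotically independent, and a file has $F/K\to\infty$ blocks. By Chebyshev's inequality, the fraction of weak blocks in a given file is below $\epsilon$ with probability $1-o(1)$. By Lemma~\ref{lem:inner} and Markov's inequality, the same holds for the fraction of blocks that are wrongly decoded but not weak. The outer code corrects all these errors.

We have $|A_j|\le q^L2^{-\sigma L+L^{2/3}}$, and a read from another file is uniform and independent of $\uu_j$. The probe therefore returns at most $N/J+N2^{-\sigma L+L^{2/3}}$ reads on average. Take $S$ to be $L$ times this number. Then \eqref{eq:scaling} holds, and the budget is exceeded with probability at most $1/L$. The average error probability of the ensemble vanishes, so a suitable code exists. Letting $\epsilon\to0$ proves the lower bound.

\emph{Upper bound for $\sigma>0$.} Take a code sequence with \eqref{eq:scaling} and vanishing error probability. Fix $D$ and a small $\epsilon>0$. Partition $[D]$ into $\cD_1,\cD_2,\cD_3$ according to whether the first, second or third term in \eqref{eq:rd} attains $r_d(\Delta_d(\sigma))$, breaking ties in favor of the later term. All three terms are positive, since $C_d-\Delta_d(\sigma)\ge C_1-\sigma$.

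Apply Lemmas~\ref{lem:prune} and~\ref{lem:sim} with $\cD=\cD_1$. The simulated runs then have average error probability $P_\mathrm{e}=o(1)$. We describe an observer that performs all $J$ of them. Let $\Theta$ consist of the data, the counts $d_i$ and the set of helpers. For $d\in\cD_2$, put
$$\cT_d=\{\z\in\cZ_d:P(\z)\ge2^{-L(C_d+dH_p)-L^{2/3}}\}.$$
Adding the same vector to all reads does not change $P(\z)$. So $W(\cT_d|\x)$ does not depend on $\x$, and it is $1-o(1)$ by Chebyshev's inequality.

The advice $V$ consists of $\Omega$, the set of helpers and their strands, and the following clusters of ordinary strands, without tags: those of size greater than $D$, those of size in $\cD_1$ with a read outside $\Omega$, and those of size $d\in\cD_2$ outside $\cT_d$. The last two kinds contain $o(M)$ reads on average. Hence
\begin{equation}\label{eq:advice}
H(V)\le\Big(\theta+\sum_{d>D}d\,p_c(d)\Big)ML\log q+o(ML).
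\end{equation}
For each $d\in[D]$, there are on average at most $Mp_c(d)$ ordinary strands with $d_i=d$. We form batches from them as follows.
\begin{enumerate}
\item For $d\in\cD_1$, their clusters form one batch. The observer asks about a tuple when it first enters $G_{v,d}$ in one of the $J$ runs. By \eqref{eq:G}, we may take $\gamma=\alpha+C_d-\Delta_d(\sigma)$.
\item For $d\in\cD_2$, their clusters form one batch. The observer asks about all of $\cT_d$, so $\gamma=C_d$.
\item For $d\in\cD_3$, their first, second, \dots, $d$-th reads form $d$ batches. The observer asks about all $q^L$ sequences in each, so $\gamma=C_1$.
\end{enumerate}
The questions in 2) and 3) are asked first. The observer then has everything that Lemma~\ref{lem:sim} requires, except for the tags. These are independent of everything else and are not used before the corresponding reads are learned. So the observer can draw the tag of each read when it first learns that read, and keep it for all runs. Let $\omega$ denote its coins. They are independent of $\Theta$ and of the untagged reads.

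Lemma~\ref{lem:hist}, applied for each value of $\omega$, gives
\begin{equation*}
I(\Theta;V,T\,|\,\omega)\le H(V)+ML\sum_{d=1}^Dp_c(d)\,r_d(\Delta_d(\sigma))+o(ML).
\end{equation*}
The estimates of all files are functions of $(V,T,\omega)$. We apply Fano's inequality to each file separately, so the dependence between the simulated runs does not matter. Using the concavity of $h$ and $b\ge1$, we obtain
\begin{equation*}
I(\Theta;V,T\,|\,\omega)\ge Jb-J\big(h(P_\mathrm{e})+P_\mathrm{e}\,b\big)=(1-o(1))RML.
\end{equation*}
Combine these two bounds with \eqref{eq:advice} and let $L\to\infty$. Then let $\epsilon\to0$, so that $\theta\to0$, and let $D\to\infty$. This proves the upper bound.

\emph{Upper bound for $\sigma=0$.} Now $\cD_1$ is empty. Use the same observer on the original channel, without $\Omega$ and without helpers. It learns all reads and can run the decoders directly. The law of $d_i$ converges to $p_c$ and has mean $c$, so the same computation applies with $\theta=0$.
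\end{proof}

\section{Numerical Results}

We evaluate Theorem~\ref{thm:main} for the parameters $q=2$, $p=0.1$ and $\beta=1/20$ of \cite{lwp}. Consider the strongest form of random access, $\alpha=\sigma=\beta$, in which any bit is recovered from $M^{o(1)}$ reads. Then $a\approx0.336$. For $d=1,2,3,4$, equation \eqref{eq:delta} gives $\Delta_d\approx0.050$, $0.061$, $0.071$ and $0.074$, and the limit for large $d$ is about $0.079$. For a strand that is read often, addressing thus costs about $57\%$ more than the $\log M$ bits that the loss of order alone requires.

\begin{table}[t]
\centering
\caption{Rates for $q=2$, $p=0.1$ and $\beta=1/20$}\label{tab:rates}
\begin{tabular}{lccccc}\toprule
Reads per strand $c$ & 1 & 2 & 4 & 6 & 10\\\midrule
Capacity $C$ & 0.371 & 0.591 & 0.808 & 0.892 & 0.940\\
Optimum with random access, $C(\beta,\beta)$ & 0.367 & 0.581 & 0.788 & 0.867 & 0.912\\
Separate index, decodable from one read & 0.364 & 0.574 & 0.776 & 0.853 & 0.897\\\bottomrule
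\end{tabular}
\end{table}

Table~\ref{tab:rates} compares $C(\beta,\beta)$ with the capacity and with $(1-\beta/C_1)\sum_dp_c(d)C_d$. The latter is the limiting rate of the scheme of \cite{lwp} for large $K$ when its index can be decoded from one read. In these examples, between $60\%$ and $65\%$ of the gap of that scheme is unavoidable for any code with such random access. Superimposing the address on the data removes the rest.

The unavoidable part shrinks only when the read budget grows polynomially. Since $\sigma^*(\beta)\approx0.0319$, Corollary~\ref{cor:threshold} shows that a budget of about $M^{0.363}$ reads for one requested bit is necessary and sufficient to approach the capacity, for every $c>0$.

\end{document}
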